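\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Exs}{\mathbb{E}}
\newcommand{\Tail}{\mathcal{T}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bhat}{\widehat{\beta}}
\newcommand{\zhat}{\widehat{z}}
\newcommand{\Op}{\mathcal{O}_P}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\bf\LARGE Subset recovery from sparsified measurements:\\[4pt]
A short proof without singular value estimates}

\vspace*{.2in}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study recovery of the signed support of a $k$-sparse vector in
$\real^p$ from $n$ noisy linear measurements, when each entry of a
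Gaussian measurement matrix is retained only with probability
$\gamma$. A theorem of Omidiran and Wainwright says that
$(2+\epsilon)k\log(p-k)$ measurements suffice for the Lasso, just as
in the dense case, even if $\gamma$ decays slowly to zero. We give a
short, self-contained proof based on second moments and one Chernoff
bound. It involves no covering argument and no estimate of an extreme
singular value. The proof also yields weaker conditions on $\gamma$
and on the smallest non-zero coefficient, and it shows how the
regularization parameter has to be normalized.
\end{abstract}

\section{Introduction}

The Lasso~\cite{Tibshirani} is a standard method for locating the
non-zero entries of a sparse vector $\beta^*\in\real^p$ from noisy
linear measurements. For dense Gaussian matrices, its sample
complexity is known precisely: Wainwright~\cite{Wainwright} showed
that recovery of a signed support of size $k$ has a threshold at
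$n=2k\log(p-k)$. Since sparse matrices are cheaper to store and to
apply, one would like to know how many entries can be deleted before
more measurements become necessary.

Omidiran and Wainwright~\cite{OW08,OW10} proved that the same number
of measurements suffices when only a slowly vanishing fraction
$\gamma$ of the entries is kept. Their proof controls the extreme
singular values of a sparsified matrix by a two-stage covering
argument. It applies this estimate both to the columns in the support
and to a randomly thinned set of their rows, and then treats three
families of random variables using binomial, $\chi^2$ and Gaussian
tail bounds. We know of no other proof. There are short arguments for
noiseless recovery with sub-Gaussian matrices~\cite{AR,CR}, but they
also rest on singular value estimates, and their leading constant is
proportional to the sub-Gaussian parameter. For sparsified matrices
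they therefore lose a factor $1/\gamma$, which is exactly the loss
that the theorem rules out. Other work on this ensemble~\cite{WWR,CG}
concerns information-theoretic limits rather than the Lasso.

In this paper, we show that the spectral analysis can be omitted. We
write the rescaled residual of the candidate Lasso solution as $u-h$,
where $u$ has independent coordinates and $h$ is a correction. A
scalar Chernoff bound for $u$ produces the constant $2$. The
correction is so small that a factor $1/\gamma$ can be lost on it
without harm, and we need only its mean squared length. By symmetry,
this reduces to the mean and variance of the squared distance from one
column to the span of the others. The same bound on $h$ also controls
the signs on the support, and the noise needs no separate tail bound.

Several of the ingredients are familiar. The candidate solution is
the usual primal-dual witness~\cite{Fuchs,Wainwright}, as
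in~\cite{OW08}. Without noise, $u$ is the first iterate of the golfing
scheme~\cite{Gross,CP11}. Expressing an inverse through distances
between columns and subspaces is the idea behind the negative second
moment identity~\cite{TV}, and is used for Gaussian certificates
in~\cite{CR}. Averaging over signs is common in the analysis of random
signal models~\cite{CP09}. Conditioning on the pattern of zeros to
obtain Gaussian variables appears in~\cite{OW08} and, within a
row-wise Chernoff bound, in~\cite{CG}. Our contribution is the
observation that, after the splitting $u-h$, a second moment bound on
$h$ is all that one needs to know about the inverse Gram matrix.

Section~\ref{SecMain} states the result and compares it with that
of~\cite{OW08}. Section~\ref{SecProof} contains the proof, apart from
a routine convexity argument given in the appendix.

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and
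$X_j$ for column $j$ of a matrix $X$. All limits are along a sequence
of problems with $(n,p,k)\to\infty$. The expressions $Z=\Op(a)$ and
$Z=o_P(a)$ mean that $Z/a$ is bounded in probability and that it tends
to zero in probability, respectively.

\section{Problem set-up and main result}
\label{SecMain}

We first describe the model, and then state the theorem and its
relation to earlier work.

\subsection{Problem formulation}

The unknown vector $\beta^*\in\real^p$ is deterministic, and its
support $S$ satisfies $|S|\le k\le p/2$. Put
\[
s_i:=\sign(\beta^*_i),\qquad \bmin:=\min_{i\in S}|\beta^*_i|,\qquad
L:=\log(p-k).
\]
Thus $p\le 2e^L$ and $L\to\infty$. We observe $Y=X\beta^*+W$. The
entries of $X\in\real^{n\times p}$ are independent, each being a
standard Gaussian with probability $\gamma\in(0,1]$ and zero
otherwise. The noise $W\sim N(0,\sigma^2I_n)$ is independent of $X$.
The noise level $\sigma$ is fixed, while all other parameters may vary
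along the sequence.

Since the entries of $X$ have variance $\gamma$, we write the Lasso as
\begin{equation}
\label{EqnLasso}
\min_{\beta\in\real^p}\Big\{\frac1{2n}\|Y-X\beta\|^2
+\gamma\lambda\|\beta\|_1\Big\},\qquad\lambda>0.
\end{equation}
In other words, $\lambda$ is the penalty weight once $X$ and $Y$ have
been divided by $\sqrt\gamma$. We say that the Lasso \emph{succeeds}
if~\eqref{EqnLasso} has a unique minimizer, and this minimizer has the
same sign vector as $\beta^*$, where $\sign(0)=0$.

\subsection{Statement of main result}

\begin{theorem}
\label{ThmMain}
Fix $\epsilon>0$. Suppose that
\begin{equation}
\label{EqnSample}
n>(2+\epsilon)\,k\log(p-k),
\end{equation}
and that
\begin{subequations}
\label{EqnCond}
\begin{align}
\label{EqnCondA}
\frac{n\gamma\lambda^2}{L}&\to\infty,\\
\label{EqnCondB}
\frac{\lambda}{\bmin}\sqrt{\frac kL}&\to0,\\
\label{EqnCondC}
\min\Big\{\gamma^2k,\;\frac{\gamma n}{k}\Big\}&\to\infty.
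\end{align}
\end{subequations}
If $\limsup\lambda/\bmin<1$, then the Lasso succeeds with probability
tending to one.
\end{theorem}

\noindent{\bf Remarks:}

\noindent(a) Theorem~1 of~\cite{OW08} assumes~\eqref{EqnSample}
together with
\begin{equation}
\label{EqnOW}
\frac{n\gamma\rho_n^2}{L}\to\infty,\qquad
\frac{\rho_n}{\bmin}\Big(1+\frac{1}{\gamma}
\sqrt{\frac{k\log L}{L}}\Big)\to0,\qquad
\gamma^3\min\Big\{k,\frac{L}{\log L}\Big\}\to\infty.
\end{equation}
In its proof~\cite[Section 3.1]{OW08}, the penalty weight $\rho_n$ is
applied to the data divided by $\sqrt\gamma$, so that
$\rho_n=\lambda$. The first condition in~\eqref{EqnOW} is
then~\eqref{EqnCondA}. The second implies both~\eqref{EqnCondB} and
$\lambda/\bmin\to0$. The third implies~\eqref{EqnCondC}, since
$n/k>2L$. Hence Theorem~\ref{ThmMain} contains the theorem of Omidiran
and Wainwright.

\medskip
\noindent(b) For $n$ of order $kL$, condition~\eqref{EqnCondC} allows
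$\gamma\gg\max\{k^{-1/2},L^{-1}\}$, whereas~\eqref{EqnOW} requires
$\gamma\gg\max\{k^{-1/3},(L^{-1}\log L)^{1/3}\}$. Thus the theorem
reaches part of the sparser regime asked about in~\cite{CG}. If
$\bmin$ is bounded away from zero, then~\eqref{EqnSample}
and~\eqref{EqnCondC} guarantee that an admissible $\lambda$ exists:
take $L/(\gamma n)\ll\lambda^2\ll\min\{1,L/k\}$.

\medskip
\noindent(c) The statement in~\cite{OW08} precedes the rescaling. Read
literally, it applies the weight $\rho_n$ to the unscaled data, which
means $\lambda=\rho_n/\gamma$. With this choice too,
\eqref{EqnSample} and~\eqref{EqnOW} imply all three
conditions~\eqref{EqnCond}. Theorem~\ref{ThmMain} therefore gives
success whenever
\begin{equation}
\label{EqnLiteral}
\limsup\frac{\rho_n}{\gamma\bmin}<1.
\end{equation}
The second condition in~\eqref{EqnOW} already
implies~\eqref{EqnLiteral} if $\gamma+\sqrt{k(\log L)/L}$ is bounded
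away from zero. This covers fixed $\gamma$, as well as all three
regimes $k=\Theta(p)$, $\Theta(\sqrt p)$ and $\Theta(L)$ discussed
in~\cite{OW08}. In general, the literal reading needs a proviso of
this kind, because the Lasso shrinks each coefficient by about
$\lambda$.

\begin{prop}
\label{PropNecessary}
Assume~\eqref{EqnSample} and~\eqref{EqnCond}. If
$\liminf\lambda/\bmin>1$, then with probability tending to one, no
minimizer of~\eqref{EqnLasso} has the sign vector of $\beta^*$.
\end{prop}

\noindent The proof is in Appendix~\ref{AppProp}. For an example, take
$p=k+\lceil e^{k^2}\rceil$, $n=\lceil3kL\rceil$, $\gamma=k^{-1/4}$,
$\bmin=1$ and $\rho_n=2\gamma$. The three quantities in~\eqref{EqnOW}
have orders $k^{1/4}$, $k^{-1/4}$ and $k^{1/4}$, so those conditions
hold. The Lasso then succeeds with $\lambda=\rho_n$, but fails with
$\lambda=\rho_n/\gamma=2$. For the theorem of~\cite{OW08} to hold
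without a proviso, it must therefore be read as in Remark~(a).

\section{Proof of Theorem~\ref{ThmMain}}
\label{SecProof}

We construct the candidate solution, state four lemmas, and deduce the
theorem from them. The three probabilistic lemmas are then proved in
turn. The only tail inequalities used are those of Markov and
Chebyshev, and the bound $\prob[|Z|>t]\le2e^{-t^2/2}$ for
$Z\sim N(0,1)$.

\subsection{High-level overview of proof}
\label{SecOverview}

Divide $X$, $Y$ and $W$ by $\sqrt\gamma$, keeping the same names. From
now on the penalty weight is $\lambda$, the noise has variance
$\sigma^2/\gamma$, and each entry of $X$ is $N(0,1/\gamma)$ with
probability $\gamma$ and zero otherwise. In particular, the entries
are symmetric, with variance $1$ and fourth moment $3/\gamma$. Define
\[
\nu:=\frac{\sigma^2}{\gamma\lambda^2},\qquad m:=k+\nu,\qquad
\eta:=\frac1{\gamma^2k}.
\]
Conditions~\eqref{EqnSample} and~\eqref{EqnCondA} give
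\begin{equation}
\label{EqnRatio}
\limsup\frac{mL}{n}\le\frac1{2+\epsilon}.
\end{equation}
By~\eqref{EqnCondC} we have $\eta\to0$, and we may assume that
$\eta<1$, $1/\gamma\le k$ and $n\ge4k$.

For $i\in S$, let $q_i$ be the component of $X_i$ orthogonal to the
span of $\{X_j:j\in S\setminus\{i\}\}$, and consider the event
\[
\Tail:=\big\{\|q_i\|^2\ge n/2\ \text{ for all } i\in S\big\}.
\]

\begin{lem}[Control of $q_i$]
\label{LemQ}
We have $\prob[\Tail^c]\le48k/(\gamma n)$, and for each $i\in S$,
\[
\Exs\|X_i-q_i\|^2\le k,\qquad
\Exs\big(\|q_i\|^2-n\big)^2\le k^2+3n/\gamma.
\]
\end{lem}

On $\Tail$, put $b_i:=q_i/\|q_i\|^2$. Then $b_i^TX_j=\delta_{ij}$ for
$i,j\in S$. So the columns indexed by $S$ are linearly independent,
and $(b_i)_{i\in S}$ is the dual basis of their span. Let $\Pi$ be the
orthogonal projection onto this span, and define
\begin{equation}
\label{EqnUH}
u:=\sum_{i\in S}s_iX_i+\frac W\lambda,\qquad
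h:=\sum_{i\in S}s_i(X_i-nb_i)+\frac{\Pi W}{\lambda}.
\end{equation}
The vector $u$ is defined everywhere, and we set $h:=0$ on $\Tail^c$.
The pair $(u,h)$ is independent of the columns outside $S$. On
$\Tail$, our primal-dual pair is given by $\bhat_{S^c}:=0$ and
\begin{equation}
\label{EqnWitness}
\bhat_i:=\beta^*_i-\lambda s_i+\lambda\,b_i^Th\quad(i\in S),\qquad
\zhat:=\frac1nX^T(u-h).
\end{equation}

\begin{lem}[Primal-dual conditions]
\label{LemWitness}
Suppose that $\Tail$ occurs, that $s_i\bhat_i>0$ for all $i\in S$, and
that $|\zhat_j|<1$ for all $j\notin S$. Then $\bhat$ is the unique
minimizer, and the Lasso succeeds.
\end{lem}

\noindent This is the standard optimality criterion; we verify it in
Appendix~\ref{AppWitness}. Its hypotheses follow from one estimate for
each of the vectors in~\eqref{EqnUH}.

\begin{lem}[Control of $u$]
\label{LemU}
For $j\notin S$ and $a\in(0,1)$,
\[
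\prob\big[|X_j^Tu|\ge an\big]\le
2\exp\Big(-\frac{(1-\eta)a^2n}{2m}\Big).
\]
\end{lem}

\begin{lem}[Control of $h$]
\label{LemH}
We have $\Exs\|h\|^2\le8km$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Lemma~\ref{LemQ} and~\eqref{EqnCondC} give $\prob[\Tail]\to1$.
Lemma~\ref{LemH} and Markov's inequality give $\|h\|=\Op(\sqrt{km})$.

We begin with the coordinates in $S$. On $\Tail$ we have
$\|b_i\|\le\sqrt{2/n}$, so by~\eqref{EqnRatio} and~\eqref{EqnCondB},
\begin{equation}
\label{EqnPrimal}
\max_{i\in S}\big|s_i\bhat_i-(|\beta^*_i|-\lambda)\big|
\le\lambda\sqrt{2/n}\,\|h\|
=\Op\big(\lambda\sqrt{k/L}\big)=o_P(\bmin).
\end{equation}
Since $\limsup\lambda/\bmin<1$, all the numbers $s_i\bhat_i$,
$i\in S$, are positive with probability tending to one.

For the coordinates outside $S$, fix $a\in(0,1)$ with
$a^2(2+\epsilon)>2$. By~\eqref{EqnRatio}, the bound in
Lemma~\ref{LemU} is eventually at most $2e^{-(1+c)L}$ for some fixed
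$c>0$. There are at most $2e^L$ columns, so with probability tending
to one,
\begin{equation}
\label{EqnMainTerm}
\max_{j\notin S}\frac{|X_j^Tu|}{n}<a.
\end{equation}
Next, condition on $h$ and on the positions of the zeros in $X_j$,
where $j\notin S$. Then $X_j^Th$ is a centered Gaussian with variance
at most $\|h\|^2/\gamma$. Hence, outside an event of probability at
most $2e^L\cdot2e^{-2L}$,
\begin{equation}
\label{EqnCorrection}
\max_{j\notin S}\frac{|X_j^Th|}{n}
\le\frac{2\|h\|}{n}\sqrt{\frac L\gamma}
=\Op\bigg(\sqrt{\frac{k}{\gamma n}\cdot\frac{mL}{n}}\bigg)=o_P(1),
\end{equation}
by~\eqref{EqnCondC} and~\eqref{EqnRatio}. Together,
\eqref{EqnMainTerm} and~\eqref{EqnCorrection} give
$\max_{j\notin S}|\zhat_j|<1$ with probability tending to one, and
Lemma~\ref{LemWitness} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{LemQ}}

Write $x=X_i$, and condition on the other columns. Then $q_i=Qx$ for a
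fixed orthogonal projection $Q$ of rank $r\in[n-k,n]$, and
\[
\|q_i\|^2-r=\sum_\ell Q_{\ell\ell}(x_\ell^2-1)
+2\sum_{\ell<\ell'}Q_{\ell\ell'}x_\ell x_{\ell'}.
\]
The terms on the right are centered and uncorrelated. Thus $\|q_i\|^2$
has conditional mean $r$ and conditional variance
\[
\Big(\frac3\gamma-1\Big)\sum_\ell Q_{\ell\ell}^2
+2\sum_{\ell\ne\ell'}Q_{\ell\ell'}^2
\le\frac3\gamma\tr(Q^2)\le\frac{3n}{\gamma}.
\]
Both moment bounds follow, because $0\le n-r\le k$ and
$\|x-q_i\|^2=\|x\|^2-\|q_i\|^2$. Since $r\ge3n/4$, Chebyshev's
inequality gives
$\prob[\|q_i\|^2<n/2]\le(3n/\gamma)/(n/4)^2=48/(\gamma n)$. Summing
over $i\in S$ bounds $\prob[\Tail^c]$.\qed

\subsection{Proof of Lemma~\ref{LemU}}

The variable $X_j^Tu$ is a sum of $n$ independent copies of
$X_{1j}u_1$, whose two factors are independent. Let $K$ be the number
of $i\in S$ with $X_{1i}\ne0$. Given $K$, the variable $u_1$ is a
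centered Gaussian with variance $V:=K/\gamma+\nu$. Note that
$\Exs V\le m$ and $V\le m/\gamma$.

If $0<t\le1/m$, then $t^2V/\gamma\le1/(\gamma^2m)\le\eta$. For
$0\le y\le\eta$ we have
\[
(1-y)^{-1/2}=\Big(1+\frac y{1-y}\Big)^{1/2}\le1+\frac{y}{2(1-\eta)}.
\]
Integrating first over $X_{1j}$, and then over $u_1$ given $K$, we
obtain
\begin{align*}
\Exs e^{tX_{1j}u_1}
&=1-\gamma+\gamma\,\Exs e^{t^2u_1^2/(2\gamma)}\\
&=1-\gamma+\gamma\,\Exs\big(1-t^2V/\gamma\big)^{-1/2}
\;\le\;1+\frac{t^2m}{2(1-\eta)}.
\end{align*}
Markov's inequality now gives
\[
\prob[X_j^Tu\ge an]\le\exp\Big(-tan+\frac{t^2mn}{2(1-\eta)}\Big).
\]
Take $t=(1-\eta)a/m$. The lower tail is the same by symmetry.\qed

\subsection{Proof of Lemma~\ref{LemH}}

Put $g_i:=(X_i-nb_i)\mathbf 1_\Tail$ for $i\in S$ and
$w:=\lambda^{-1}\Pi W\,\mathbf 1_\Tail$, so that
$h=\sum_{i\in S}s_ig_i+w$. As $W$ is independent of $\Pi$, which has
rank at most $k$, we have $\Exs\|w\|^2\le k\nu$. On $\Tail$, the
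vector $g_i$ is the sum of the orthogonal vectors $X_i-q_i$ and
$(1-n/\|q_i\|^2)q_i$, whence
\[
\|g_i\|^2=\|X_i-q_i\|^2+\frac{(\|q_i\|^2-n)^2}{\|q_i\|^2}.
\]
The denominator is at least $n/2$, so Lemma~\ref{LemQ} gives
$\Exs\|g_i\|^2\le k+2k^2/n+6/\gamma\le8k$.

It remains to see that the cross terms vanish. Replacing one column
$X_i$, $i\in S$, by $-X_i$ preserves the law of $(X,W)$ and the span
of every set of columns. It therefore changes the signs of $q_i$ and
$g_i$, while leaving $\Tail$, $w$ and all $g_j$ with $j\ne i$
unchanged. Hence $\Exs[g_i^Tg_j]=0$ for $j\neq i$, and
$\Exs[g_i^Tw]=0$. We conclude that
\[
\Exs\|h\|^2=\sum_{i\in S}\Exs\|g_i\|^2+\Exs\|w\|^2
\le8k^2+k\nu\le8km,
\]
as required.\qed

\section{Discussion}

The proof explains why moderate sparsification costs no measurements.
To first order, the dual variable $\zhat_j$ is an average of $n$
independent products, each of variance at most $k+\nu$. The signal
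contribution $k$ does not depend on $\gamma$, and once
$\gamma^2k\to\infty$, the average obeys the corresponding Gaussian
tail bound throughout the relevant range. The dependence created by
fitting the coefficients on $S$ changes the dual variables by only
$\Op(\sqrt{k/(\gamma n)})$.

The price of using second moments is a slow bound on the failure
probability, which contains a term of order $k/(\gamma n)$. This does
not affect the theorem, which like that of~\cite{OW08} asserts no
rate, but exponential inequalities would be preferable for
finite-sample guarantees. We also do not claim that
conditions~\eqref{EqnCondB} and~\eqref{EqnCondC} are necessary. It
would be interesting to know how fast $\gamma$ can decay before the
constant $2$ is lost.

\appendix

\section{Convex optimality conditions}

We keep the rescaled model of Section~\ref{SecOverview}, with
objective $f(\beta):=\frac1{2n}\|Y-X\beta\|^2+\lambda\|\beta\|_1$.

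\subsection{Proof of Lemma~\ref{LemWitness}}
\label{AppWitness}

On $\Tail$, the vector $h$ lies in the span of the columns indexed by
$S$, so $h=\sum_{i\in S}(b_i^Th)X_i$. By~\eqref{EqnWitness}, it
follows that $Y-X\bhat=\lambda(u-h)$. Moreover,
$u-h=n\sum_{i\in S}s_ib_i+(I-\Pi)W/\lambda$. Consequently, on $\Tail$,
\begin{equation}
\label{EqnStationary}
\frac1nX^T(Y-X\bhat)=\lambda\zhat,\qquad\zhat_i=s_i\quad(i\in S).
\end{equation}
Under the hypotheses of the lemma we have $\|\zhat\|_\infty\le1$ and
$\zhat^T\bhat=\|\bhat\|_1$. Expanding the square then gives, for every
$\beta\in\real^p$,
\[
f(\beta)-f(\bhat)=\frac1{2n}\|X(\beta-\bhat)\|^2
+\lambda\sum_{j=1}^p\big(|\beta_j|-\zhat_j\beta_j\big).
\]
Every term on the right is non-negative. If all of them vanish, then
$\beta_{S^c}=0$, because $|\zhat_j|<1$ outside $S$. Linear
independence of the columns indexed by $S$ then forces
$\beta=\bhat$.\qed

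\subsection{Proof of Proposition~\ref{PropNecessary}}
\label{AppProp}

A minimizer $\beta$ with the sign vector of $\beta^*$ is supported on
$S$. Differentiating $f$ in these coordinates gives
$X_i^T(Y-X\beta)=n\lambda s_i$ for all $i\in S$. On $\Tail$, these
equations have only one solution supported on $S$, which is $\bhat$
by~\eqref{EqnStationary}. Both $\prob[\Tail]\to1$
and~\eqref{EqnPrimal} were derived from~\eqref{EqnSample}
and~\eqref{EqnCond} alone. At an index with $|\beta^*_i|=\bmin$, the
estimate~\eqref{EqnPrimal} gives
$s_i\bhat_i/\bmin=1-\lambda/\bmin+o_P(1)$. This is negative with
probability tending to one, in which case $\bhat$ has a wrong
sign.\qed

\end{document}
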